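# The Risk of Nonpartisan Ballot-by-Ballot Bayesian Polling Audits for Two-Candidate Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian polling audit certifies an outcome once its upset probability falls below $\gamma$. Vora made such audits risk-limiting by placing half the prior on a one-vote loss by the announced winner. We ask how far this concentration can be relaxed for *nonpartisan* priors, which treat the candidates alike. We consider two candidates, an odd number $N$ of votes, sampling without replacement, a decision after every ballot, and $\gamma\le 1/4$.

Suppose the announced winner lost by $m$ votes, and the prior gives probability at most $\beta$ to margins up to a sufficiently large multiple of $m\ln(1/\gamma)$. We prove that, up to an arbitrarily small relative error, the risk is at least $\frac12(1-\beta^{\gamma})$. If the prior also excludes landslides (margins above a sufficiently small fraction of $N$), the exponent rises to $2\gamma/(1-2\gamma)$. That bound is best possible as $N\to\infty$.

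As a consequence, a nonpartisan risk-limiting prior without landslides must put probability more than $1/e$ on margins bounded independently of $N$. When landslides are allowed, the sharp constant for small $\gamma$ is $1/(2\sqrt e)$. For symmetric beta priors, with $N\to\infty$ and then $\gamma\to0$, the closest election at which $\gamma$ bounds the risk has relative margin asymptotic to $\ln\ln(1/\gamma)/\log_2(1/\gamma)$.

## 1 Introduction

A *risk-limiting audit (RLA)* [1] bounds the probability of certifying a wrong outcome, whatever the true tally. A *Bayesian audit* [2] bounds the *upset probability*, which is the posterior probability that the outcome is wrong. In a close election, the risk of a Bayesian audit can be far larger than its upset probability.

Vora [3] reconciled the two notions with a prior under which the announced winner can lose only by a single vote. That prior depends, in general, on who was announced as the winner. An official may prefer a prior that is unchanged when the candidates trade names, such as the symmetric beta priors of Rivest and Shen [2].

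We address two questions raised in [3] for these nonpartisan priors.

- How close can an election be before the upset probability fails to bound the risk?
- What must the prior of a Bayesian RLA look like?

### 1.1 Our contributions

All results concern two-candidate audits that decide after every ballot, with a nonpartisan prior and $\gamma\le1/4$.

1. We bound the risk from below for every prior and every wrong outcome. The bound depends on the prior only through its mass on close elections (Theorem 1).
2. For priors that exclude landslides, we construct examples that match the bound at every fixed $\gamma$ as $N\to\infty$ (Theorem 2).
3. For unrestricted priors, we prove a first-order bound as $\gamma\to0$ and match it along a sequence of values of $\gamma$ (Theorem 3).
4. We deduce how much mass a nonpartisan Bayesian RLA needs near a tie (Corollary 1). For $\gamma=0.05$, large $N$ and no landslides, the answer lies between $0.387$ and $0.389$.
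5. We bound the closest election at which $\gamma$ limits the risk, for every prior (Corollary 2). For beta priors we determine it asymptotically (Theorem 4).

We have not optimized the auxiliary constants, and the results are informative only for large $N$.

### 1.2 Organization

Section 2 sets up notation. Section 3 defines the audit and reviews earlier work. Section 4 states the bounds on the risk, and Section 5 applies them to the two questions above. Section 6 concludes. The longer proofs are in the Appendix.

## 2 The Model

There are $N$ valid votes, with $N$ odd. Each is for the announced winner $w_a$ or the announced loser $\ell_a$. The *signed margin* $y$ is the number of votes for $w_a$ minus the number for $\ell_a$. It is an odd integer, and the announced outcome is wrong when $y<0$.

Ballots are drawn one at a time, uniformly and without replacement. We write $\mathbf s_n$ for the sequence of the first $n$ draws, and $P_y$ for its distribution when the signed margin is $y$.

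A prior $f$ on $y$ is *nonpartisan* if $f(y)=f(-y)$ for all $y$. Its mass on close elections is
$$F(D)=\sum_{|y|\le D}f(y).$$
The prior *excludes margins above* $M$ if $F(M)=1$.

## 3 Defining the audit

1. *Bayesian audits* [2, 3]. Put $h=(1-\gamma)/\gamma$. After each draw, the $(\gamma,f)$-Bayesian audit stops and certifies if
$$\sum_{y>0}f(y)P_y(\mathbf s_n)>h\sum_{y<0}f(y)P_y(\mathbf s_n).$$
It stops and calls for a hand count if the same inequality holds with the two sums exchanged. Otherwise it draws again. This is the rule of [3, Theorem 1]. Removing the early hand count can only increase the risk, so our lower bounds also hold for that variant.

2. *The true risk.* For odd $m\ge1$, let $R(m)$ be the probability under $P_{-m}$ that the audit certifies. The audit is a *$\gamma$-RLA* if $R(m)\le\gamma$ for all $m$. For nonpartisan priors $R$ is nonincreasing (see the Appendix), and $R(N)=0$. We define the *closest safe margin* as
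$$m^*=\min\{m:R(m)\le\gamma\}.$$

3. *Earlier work.* Vora [3] bounds the risk when $f(-1)=\frac12$ and all other losing margins have mass zero. Her bound is $\gamma$ under Wald's approximation, and the same argument gives $\gamma/(1-\gamma)$ without it. She also reports simulations in which a beta prior has risk several times $\gamma$.

   Huang, Rivest, Stark, Teague and Vukcevic [4] show that a Bayesian audit with any prior can be made risk-limiting by recalibrating its threshold, and they calibrate numerically. Hendriksen, de Heide and Grünwald [5] give conditions under which Bayes factors retain frequentist guarantees under optional stopping.

   It is classical that repeated testing eventually rejects a true point hypothesis [6]. Cornfield [7] advocated a prior atom on that hypothesis as the remedy. Our results measure how large the analogous mass must be. We know of no earlier lower bound of this kind that covers all nonpartisan priors.

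## 4 Relationships Between the Prior and the Risk

From here on $0<\gamma\le1/4$, so $h\ge3$. We write
$$p_\gamma=\frac{2}{h-1}=\frac{2\gamma}{1-2\gamma}.$$

### 4.1 A lower bound for every nonpartisan prior

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\beta,\varepsilon\in(0,1)$. Let $f$ be nonpartisan, and suppose $F(D)\le\beta$ for some
$$D\ge \frac{Cm}{\varepsilon}\,\ln\frac1{\varepsilon\gamma\beta(1-\beta)}.$$

(a) The risk satisfies
$$R(m)\ge(1-\varepsilon)\,\frac{1-\beta^{\gamma}}2.$$

(b) If $f$ also excludes margins above $\varepsilon N/C$, then
$$R(m)\ge(1-\varepsilon)\,\frac{1-\beta^{p_\gamma}}2.$$

*Proof:* See the Appendix.

In a near tie, the data gradually rule out all prior mass on margins above $D$. Each ballot moves the evidence for the two candidates in opposite directions, so this cannot happen without a chance that the odds cross a threshold. We quantify that chance with a function that is concave in exactly the directions we need. Proving a sharp martingale inequality through such a function is Burkholder's method [8].

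### 4.2 A matching construction

**Theorem 2.** Fix $\gamma$ and $\beta,\varepsilon,\theta\in(0,1)$. For all sufficiently large odd $N$ there is a nonpartisan prior that excludes margins above $\theta N$, has $F(1)=F(\sqrt N)=\beta$, and satisfies
$$R(m)\le\frac{1-\beta^{p_\gamma}}2+\varepsilon+9\gamma^{-1}2^{-1/\gamma}e^{-m/6}\qquad\text{for every }m.$$

*Proof:* See the Appendix.

Taking $m$ large and then $N\to\infty$ shows that Theorem 1(b) cannot be improved for any $\gamma$ or $\beta$. The construction spreads the mass $1-\beta$ thinly over many scales, in the spirit of the mixtures of Robbins [9].

### 4.3 Priors that allow landslides

Under a landslide hypothesis, one ballot can double the likelihood ratio. The odds can then overshoot the threshold, which lowers the risk. The next theorem measures the largest first-order saving.

**Theorem 3.** Fix $\beta\in(0,\frac12]$ and $\varepsilon\in(0,1)$, and put $\psi(\beta)=\frac12+\ln\frac1{2\beta}$.

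(a) There are $K$ and $\gamma_0>0$, depending only on $\beta$ and $\varepsilon$, with the following property. If $\gamma\le\gamma_0$, $f$ is nonpartisan and $F(Km\ln(1/\gamma))\le\beta$, then
$$R(m)\ge(1-\varepsilon)\,\psi(\beta)\,\gamma.$$

(b) Let $\gamma=1/(2^a+2)$ for a sufficiently large integer $a$. For all sufficiently large odd $N$ there is a nonpartisan prior with $F(1)=F(\sqrt N)=\beta$ and
$$R(m)\le(1+\varepsilon)\,\psi(\beta)\,\gamma\qquad\text{for every }m.$$

*Proof:* See the Appendix.

## 5 Nonpartisan RLAs and the Closest Safe Election

### 5.1 The mass required near a tie

Let $\beta_\gamma=(1-2\gamma)^{(1-2\gamma)/(2\gamma)}$. This number exceeds $1/e$ and tends to $1/e$ as $\gamma\to0$.

**Corollary 1.** Consider $(\gamma,f)$-Bayesian audits with $f$ nonpartisan, and let $\beta\in(0,1)$. The constants below do not depend on $N$ or $f$.

(a) If $\beta<(1-2\gamma)^{1/\gamma}$, there is $K=K(\gamma,\beta)$ such that every $\gamma$-RLA has $F(K)>\beta$.

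(b) If $\beta<\beta_\gamma$, there are $K$ and $\theta>0$, depending on $\gamma$ and $\beta$, such that every $\gamma$-RLA whose prior excludes margins above $\theta N$ has $F(K)>\beta$.

(c) Suppose $\beta^{p_\gamma}>1-2\gamma+18\gamma^{-1}2^{-1/\gamma}$, and fix $\theta\in(0,1)$. For large $N$ there is a $\gamma$-RLA whose prior excludes margins above $\theta N$ and has $F(\sqrt N)=\beta$.

(d) If $\beta<1/(2\sqrt e)$, there is $K=K(\beta)$ such that, for all small $\gamma$, every $\gamma$-RLA has $F(K\ln(1/\gamma))>\beta$. This fails for every $\beta>1/(2\sqrt e)$.

*Proof:* Apply Theorems 1–3 with $m=1$ and $\varepsilon$ small. The thresholds in (a), (b) and (d) solve $\frac12(1-\beta^\gamma)=\gamma$, $\frac12(1-\beta^{p_\gamma})=\gamma$ and $\psi(\beta)=1$, respectively. ∎

| $\gamma$ | Necessary, any nonpartisan prior | Necessary, no landslides | Sufficient, large $N$ |
|---|---|---|---|
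| 0.05 | 0.121 | 0.387 | 0.389 |
| 0.02 | 0.129 | 0.375 | 0.376 |
| 0.01 | 0.132 | 0.371 | 0.372 |

*Table 1: Prior mass on bounded margins for a nonpartisan Bayesian RLA, from Corollary 1(a)–(c).*

### 5.2 The closest safe election

**Corollary 2.** There are absolute constants $c,C'>0$ such that:

(a) If $f$ is nonpartisan and $F(D)\le1/20$, then $m^*>cD/\ln(1/\gamma)$.

(b) For every sufficiently small $\gamma$ and all sufficiently large odd $N$, there are a nonpartisan prior and a $D\ge\sqrt N$ with $F(D)=1/20$ and $m^*\le C'D/\ln(1/\gamma)$.

*Proof:* For $\gamma\le1/4$ we have $(1-20^{-\gamma})/(2\gamma)>1.05$. Part (a) therefore follows from Theorem 1(a) with $\beta=1/20$ and $\varepsilon=1/25$. Part (b) is proved in the Appendix. ∎

For the Pólya urn priors used in [2, 3], we can identify the leading term.

**Theorem 4.** Fix $\nu>0$ and $\delta\in(0,1)$. Let the tally have the beta-binomial prior with pseudo-count $\nu$ for each candidate, and put
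$$\mu_\gamma=\frac{\ln\ln(1/\gamma)}{\log_2(1/\gamma)}.$$
For every sufficiently small $\gamma$ and all odd $N\ge N_0(\gamma,\nu,\delta)$,

- $R(m)>\gamma$ whenever $m\le(1-\delta)\mu_\gamma N$;
- $R(m)<\gamma$ whenever $m\ge(1+\delta)\mu_\gamma N$.

*Proof:* See the Appendix.

## 6 Conclusions and Future Work

A nonpartisan ballot-by-ballot Bayesian audit can be risk-limiting without recalibration. To be so, its prior must give a fixed positive probability to a bounded margin, however large the electorate. The concentration near a tie in Vora's prior can thus be reduced, but a nonpartisan prior cannot dispense with it.

Two questions remain open. We have not found the exact minimum risk at a fixed $\gamma$ when landslides are allowed. Our lower bounds also use a decision after every ballot, and they do not cover audits with a few large rounds.

## 7 Appendix

We use three standard facts.

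- **Ville's inequality** [10]. A nonnegative supermartingale started at $M_0$ ever reaches $\kappa$ with probability at most $M_0/\kappa$.
- **Hoeffding's maximal inequality** [11]. Suppose a martingale starts at $0$ and, given the past, its $i$th increment lies in an interval of deterministic length $c_i$. Then $\Pr[\max_{i\le n}|M_i|\ge t]\le2\exp(-2t^2/\sum_{i\le n} c_i^2)$.
- **Hoeffding's comparison** [11, Theorem 4]. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

### 7.1 Likelihood ratios against a tie

We imagine that drawing continues after the audit stops. Let $P_0=\frac12(P_1+P_{-1})$, with expectation $E_0$. This is the law of draws from a tied urn of $N+1$ ballots, and it is invariant under exchanging the candidates.

For a sample with $k$ votes for $w_a$ and $b=n-k$ votes for $\ell_a$, put
$$d=k-b,\qquad r=N-n,\qquad z=\frac d{r+1},\qquad I_n=\sum_{j=0}^{n-1}\frac1{(N-j)^2}.$$
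Note that $I_n\ge\frac1{r+1}-\frac1{N+1}$. On samples with $P_0(\mathbf s_n)>0$ we have $|z|\le1$, and we define
$$L_y=\frac{P_y(\mathbf s_n)}{P_0(\mathbf s_n)},\qquad W_\pm=\sum_{y>0}2f(y)L_{\pm y}.$$
The audit certifies when $W_+>hW_-$, and calls for a hand count when $W_->hW_+$.

**Lemma 1.** Let $1\le y\le N$ be odd.

1. A vote for $w_a$ does not decrease $L_y$ and does not increase $L_{-y}$. A vote for $\ell_a$ does the reverse. If $|z|\le\frac12$, the next draw multiplies a nonzero $L_{\pm y}$ by a factor that lies in $[0,4]$ and is within $3y/r$ of $1$.
2. If $d\ge0$, then $L_{-y}\le L_y$ and $L_{-y}\le e^{-yz/2}\le1$, and $L_{-y}$ is nonincreasing in $y$. The mirror statements hold when $d\le0$.
3. If $|z|\le\frac12$, then
$$1-y^2I_n-3y|z|\le L_{\pm y}\le e^{3y|z|}.$$
If also $y\ge3$, then $L_{\pm y}\le\exp(4y|z|-y^2I_n/10)$.
4. Under $P_0$, each $L_{\pm y}$ is a supermartingale, and its mean is preserved by any step taken when $|z|<1$. Also $L_{\pm1}=1\pm z$, and
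$$P_0\Big[\max_{j\le n}|z_j|\ge t\Big]\le2e^{-t^2/(2I_n)}.$$

*Proof:* Write $u=1$ for a vote for $w_a$ and $u=-1$ for a vote for $\ell_a$. The next draw is $u$ with probability $(1-uz)/2$ under $P_0$, and with probability $\frac12+u(\pm y-d)/(2r)$ under $P_{\pm y}$. It therefore multiplies $L_{\pm y}$ by
$$1+\frac{u(\pm y-z)}{r(1-uz)}.$$
This gives part 1.

The ratios do not depend on the order of the sample. For $d\ge0$, draw $b$ votes for each candidate first and then $d$ votes for $w_a$. With $N_i=N-2i$, this yields
$$L_{\pm y}=\prod_{i=0}^{b-1}\frac{(N_i^2-y^2)^+}{N_i^2-1}\ \prod_{j=0}^{d-1}\Big(1+\frac{\pm y-z'_j}{r'_j(1-z'_j)}\Big)^+,$$
where $r+1\le r'_j\le r+d\le2(r+1)$ and $0\le z'_j\le z$.

The first product is at most $1$. The factors of the second are at least $1$ for $+y$, and at most $e^{-y/r'_j}$ for $-y$. For $-y$, every factor is nonincreasing in $y$. This gives part 2.

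The first product is at least $1-y^2I_n$. If $z\le\frac12$, the second lies between $1-3yz$ and $e^{3yz}$. This proves the first claim of part 3.

For $y\ge3$, the first product is at most $\exp(-(y^2-1)\sum_iN_i^{-2})\le\exp(-y^2I_{2b}/10)$. Moreover $I_n-I_{2b}\le z/(r+1)$, and $L_y>0$ forces $y\le r+d\le2(r+1)$. Replacing $I_{2b}$ by $I_n$ thus costs at most $yz/5$ in the exponent. This proves the second claim. The case $d<0$ is symmetric.

The martingale claims in part 4 hold for any likelihood ratio. The ratio $L_1$ is twice the conditional probability that the last ballot of the tied urn is for $\ell_a$, so $L_1=1+z$, and likewise $L_{-1}=1-z$. Finally, $z$ is a $P_0$-martingale whose next value is $(d\pm1)/r$. Hoeffding's maximal inequality gives the last claim. ∎

A certifying sample that is possible under $P_{-m}$ has $k,b\le(N-1)/2$, so it is also possible under $P_0$. Hence
$$R(m)=E_0[L_{-m};\ \text{the audit certifies}],\tag{1}$$
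where $L_{-m}$ is evaluated when the audit stops. By Lemma 1(2), certification requires $d>0$, and $R$ is nonincreasing.

### 7.2 A supermartingale for the two candidates

For $H>1$, let $\mathcal C_H=\{(U,V)\in(0,\infty)^2:\ 1/H\le U/V\le H\}$. Put $p=2/(H-1)$ and
$$g(U,V)=\frac{\min(U,V)^{-p}}{H-1}\left(H-\frac{\max(U,V)}{\min(U,V)}\right).$$
For $H\ge h$, let $\bar g$ equal $g$ on $\mathcal C_h$ and $0$ elsewhere. Then $\bar g\ge0$.

**Lemma 2.** Let $(U,V)\in\mathcal C_h$ move to $(U',V')$ with probability $q$, and to $(U'',V'')$ otherwise. Assume that all coordinates are positive, both means are preserved, $U''\le U\le U'$ and $V'\le V\le V''$. Then the expectation of $\bar g$ does not increase, provided that either

- (i) both successors lie in $\mathcal C_H$, or
- (ii) $H\min(q,1-q)\ge h$.

*Proof:* On $U\ge V$ we have $(H-1)g=HV^{-p}-UV^{-p-1}$. Since $pH=p+2$, both first partial derivatives of this expression equal $-V^{-p-1}$ on the diagonal. By symmetry, $g$ is continuously differentiable. On $U>V$,
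$$g_{UU}=0,\qquad g_{UV}=\frac{(p+1)V^{-p-2}}{H-1}\ge0,\qquad g_{VV}=\frac{(p+1)(p+2)(V-U)}{(H-1)V^{p+3}}\le0.$$
The mirror formulas hold on $U<V$. So $g$ is concave along every line with direction $(s,-s')$, where $s,s'\ge0$. The three points of the lemma lie on such a line.

In case (i), $\bar g\le g$ at both successors, because $g\ge0$ on $\mathcal C_H$. Jensen's inequality finishes this case.

In case (ii), we may assume that a successor lies outside $\mathcal C_h$, since otherwise (i) applies. By symmetry, let it be $(U',V')$. As a function of $U$, $g$ is concave, and it is affine for $U\ge V$. It therefore lies below that affine function, which gives $g(U'',V'')\le (V'')^{-p}H/(H-1)$. The expectation of $\bar g$ is thus at most
$$(1-q)\frac{HV^{-p}}{H-1}\le\frac{(H-h)V^{-p}}{H-1}\le g(U,V).\qquad∎$$

### 7.3 Proof of Theorem 1

**Parameters.** Let $0<\eta\le1/100$, and put
$$\zeta=\eta\gamma(1-\beta),\qquad \xi=\beta\zeta,\qquad \Lambda=\ln(1/\xi).$$
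Assume $D\ge10^5m\Lambda/\eta$. Since $F(D)<1$, we have $N>D$. Put $t=200\Lambda/D$, so that $mt\le\eta/500$.

Let $n_*$ be the first $n$ with $I_n\ge15000\Lambda/D^2$. It exists because $I_N\ge1$. For $n<n_*$ we have $\frac1{r+1}\le I_n+\frac1{N+1}\le\frac2D$, so $r\ge D/3$. Therefore $n_*<N$ and $I_{n_*}\le20000\Lambda/D^2$.

Let $Z$ be the event that $|z_n|\le t$ for all $n\le n_*$. Lemma 1(4) gives $P_0[Z^c]\le2\xi$. Whenever $n\le n_*$ and $|z|\le t$, Lemma 1(3) gives the following.

- **(A)** $L_{-m}\ge1-\eta$.
- **(B)** If $n=n_*$ and $y>D$, then $L_{\pm y}\le\xi$.
- **(C)** If $D<y\le\eta N/4$ and $y/r>\eta$, then $L_{\pm y}\le\xi$.

For (B), the exponent in Lemma 1(3) is at most $y(800-1500)\Lambda/D\le-\Lambda$. For (C), we have $r<N/4$, so $I_n\ge1/(4r)$ and $yI_n\ge\eta/4$. The exponent is then at most $y(4t-\eta/40)\le-\Lambda$.

**Moving mass to the tie.** For $y>D$, let $\pi(y)=2f(y)(1-\beta)/(1-F(D))$, and let $\pi(y)=0$ otherwise. Then $\pi\le2f$ and $\sum_y\pi(y)=1-\beta$. Define
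$$U=\beta+\sum_y\pi(y)L_y,\qquad V=\beta+\sum_y\pi(y)L_{-y}.$$
Both start at $1$.

Suppose $U>hV$. Then $d>0$, and Lemma 1(2) gives $L_y-hL_{-y}\ge-(h-1)$ for all $y>0$. The weights $2f(y)-\pi(y)$ on $y>0$ are nonnegative and sum to $\beta$. Hence
$$W_+-hW_-\ \ge\ (U-\beta)-h(V-\beta)-(h-1)\beta\ =\ U-hV\ >\ 0.$$
The mirror statement also holds. So the audit has stopped by the time $(U,V)$ leaves $\mathcal C_h$.

Exchanging the candidates preserves $P_0$ and $Z$, and it swaps the audit's two decisions. With (1) and (A), this gives
$$R(m)\ge\frac{1-\eta}2\,P_0\big[Z,\ (U,V)\text{ leaves }\mathcal C_h\text{ by time }n_*\big].\tag{2}$$

**The probability of leaving.** Let $\sigma$ be the first time at which $(U,V)\notin\mathcal C_h$, or $|z|>t$, or $n=n_*$. By Lemma 1, each step up to $\sigma$ preserves the means of $U$ and $V$ and moves them in opposite directions.

For part (a), take $H=2h/(1-t)$. Each draw has probability at least $(1-t)/2$, so Lemma 2(ii) applies. Here $p\ge(1-\eta)\gamma$.

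For part (b), suppose $f$ excludes margins above $\eta N/4$. By Lemma 1(1) and (C), one step changes $U$ by at most $3\eta U+3\xi\le4\eta U$. The same holds for $V$. So Lemma 2(i) applies with $H=h(1+4\eta)/(1-4\eta)$. Since $h\ge3$, we have $p\ge(1-O(\eta))p_\gamma$ with an absolute implied constant.

In both cases $p\le1$, and $\bar g(U,V)$ stopped at $\sigma$ is a nonnegative supermartingale starting at $1$.

Suppose $Z$ holds and $(U,V)$ stays in $\mathcal C_h$ through time $n_*$. By (B), both coordinates then end in $[\beta,\beta(1+\zeta)]$, where $\bar g\ge\beta^{-p}(1-2\zeta)$. This event therefore has probability at most $\beta^p/(1-2\zeta)\le\beta^p+4\zeta$. By (2),
$$R(m)\ge\frac{1-\eta}2\,(1-\beta^p-6\zeta).$$

Let $p_0=\gamma$ in part (a) and $p_0=p_\gamma$ in part (b). Concavity gives $1-\beta^{\lambda p_0}\ge\lambda(1-\beta^{p_0})$ for $0\le\lambda\le1$. It also gives $\zeta\le\eta(1-\beta^\gamma)\le\eta(1-\beta^{p_0})$. Thus
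$$R(m)\ge(1-O(\eta))\,\frac{1-\beta^{p_0}}2.$$
Take $\eta$ to be a small absolute multiple of $\varepsilon$, and then take $C$ large. ∎

### 7.4 Proof of Theorem 3(a)

Keep the notation of Section 7.3. Fix a small $\eta$, and put $K=2\cdot10^5/\eta$ and $D=Km\ln(1/\gamma)$. For small $\gamma$, the assumption $D\ge10^5m\Lambda/\eta$ holds. Below, $o(1)$ refers to $\gamma\to0$ and is uniform in $N$, $f$, $m$ and $y$.

Let $A=\{U_\sigma>hV_\sigma\}$. By (2) and symmetry,
$$R(m)\ge(1-\eta)(P_0[A]-\xi).\tag{3}$$
Since $V\ge\beta$, Ville's inequality gives $P_0[A]\le1/(h\beta)$.

**Most of $\pi$ leads to $A$.** Optional stopping gives $E_0[U_\sigma-\beta]=1-\beta$. By Lemma 1(2), $\min(U,V)\le1$ at all times. Outside $A$, one of the following holds.

- $V_\sigma>hU_\sigma$. This has probability $P_0[A]=o(1)$, and $U_\sigma\le1$.
- $(U_\sigma,V_\sigma)\in\mathcal C_h$ and $|z_\sigma|>t$. This has probability at most $2\xi$, and $U_\sigma\le h$.
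- $\sigma=n_*$ and $|z_\sigma|\le t$. Then $U_\sigma-\beta\le\xi$, by (B).

Since $\xi h\le\eta$, it follows that
$$\sum_y\pi(y)P_y[A]=E_0[U_\sigma-\beta;A]\ge1-\beta-2\eta-o(1).$$
Let $A_y=A\cap\{L_y(\sigma-1)\ge\sqrt h\}$. By Lemma 1(1), $P_y[A\setminus A_y]\le4\sqrt h\,P_0[A]=o(1)$. Hence
$$\sum_y\pi(y)(1-P_y[A_y])\le2\eta+o(1).\tag{4}$$

**The last step.** Since $U_{\sigma-1}\le hV_{\sigma-1}$,
$$hP_0[A]\ge\sum_y\pi(y)\,E_0\left[\frac{L_y(\sigma-1)}{V_{\sigma-1}};A_y\right].\tag{5}$$

Put $G(x)=\beta+\sum_{y\le x}\pi(y)$. On $A_y$, at time $\sigma-1$, Lemma 1 gives $z>0$ and $3yz\ge\frac12\ln h$. It then gives $L_{-y'}\le h^{-\eta/48}$ for all $y'>\eta y/4$. Thus
$$V_{\sigma-1}\le G(\eta y/4)+o(1).$$

The last draw has conditional $P_0$-probability at least $(1-\eta)/2$, so $L_y(\sigma-1)\ge\frac{1-\eta}2L_y(\sigma)$. If $y\le\eta N/4$, then on $A_y$ fact (C) forces $y/r\le\eta$. In that case $L_y(\sigma-1)\ge L_y(\sigma)/(1+3\eta)$.

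Let $c=G(\eta N/4)$. For every $y$ in the support of $\pi$ we have $G(\eta y/4)\le\min(c,G(y-1))$. Substituting these estimates into (5) and using (4),
$$hP_0[A]\ge\sum_{y\le\eta N/4}\frac{\pi(y)}{G(y-1)}+\frac{1-c}{2c}-O(\eta/\beta)-o(1).$$

Each term of the sum is at least $\ln(G(y)/G(y-1))$, so the sum is at least $\ln(c/\beta)$. The function $\ln(c/\beta)+(1-c)/(2c)$ is minimized at $c=\frac12$, where it equals $\psi(\beta)$. Finally, $1/h\ge\gamma$ and $\xi\le\eta\gamma$. The claim follows from (3) on choosing $\eta$ small and then $\gamma_0$ small. ∎

### 7.5 Proofs of Theorem 2, Theorem 3(b) and Corollary 2(b)

In this section $\gamma$ is fixed, and $o(1)$ refers to $N\to\infty$.

**The prior.** Fix an integer $J\ge1$ and a number $c\in(\beta,1]$. For $0\le j\le J$, let $y_j$ be an odd integer nearest to $N^{1-j/(4J)}$, and put
$$c_j=c(\beta/c)^{j/J},\qquad n_j=\lfloor N^{(2j+1)/(4J)}\rfloor.$$
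Assign the following masses, splitting each equally between the two signs:

- mass $1-c$ on $\pm y_0=\pm N$;
- mass $c_{j-1}-c_j$ on $\pm y_j$, for $1\le j\le J$;
- mass $\beta$ on $\pm1$.

For large $N$ we have $F(1)=F(\sqrt N)=\beta$. If $c=1$, the prior excludes margins above $y_1=o(N)$.

**Separation of scales.** We have $I_{n_j}\sim n_j/N^2\to0$. So $y_i^2I_{n_j}$ tends to $0$ if $i>j$, and to $\infty$ if $i\le j$. Also $\max_{n\le n_j}|z_n|$ is $O(\sqrt{I_{n_j}})$ in $P_0$-probability.

By Lemma 1(3), the ratios $L_{\pm y_i}$ therefore tend to $1$ uniformly up to time $n_{i-1}$, and to $0$ at time $n_i$, in probability. Ville's inequality keeps them small after time $n_i$. So there are a sequence $\omega=\omega_N\to0$ and an event $\mathcal E$ with $P_0[\mathcal E]\to1$ on which:

- $|z_n|\le\omega$ for $n\le n_J$;
- $|L_{\pm y_i}-1|\le\omega$ for $n\le n_{i-1}$ and $1\le i\le J$;
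- $L_{\pm y_i}\le\omega$ for $n\ge n_i$ and $0\le i\le J$.

**Times $n\le n_0$.** On $\mathcal E$ we have $W_\pm=c+(1-c)L_{\pm N}+o(1)$. If $c=1$, the audit does not stop.

Suppose instead that $\frac12<c<1$ and $h-1=2^a$. Stopping requires $L_N$ or $L_{-N}$ to reach $2^ac/(1-c)-o(1)$. In the first $a$ draws these ratios are at most $2^a+o(1)$, and they vanish once both candidates have appeared. So the first $a+1$ ballots must agree. This has probability $1/(h-1)+o(1)$.

**Times $n_{j-1}<n\le n_j$.** On $\mathcal E$ we have $W_\pm=c_j+(c_{j-1}-c_j)L_{\pm y_j}+o(1)$. Stopping requires one of $L_{\pm y_j}$ to reach $\kappa-o(1)$, where the error term is deterministic and
$$\kappa=\frac{h-1}{(c/\beta)^{1/J}-1}.$$
Let $B_j$ be the event that both ratios are at most $1+\omega$ at time $n_{j-1}$, and that one reaches this level during the interval. Given the first $n_{j-1}$ draws, Ville's inequality bounds the probability of $B_j$ by $2/\kappa+o(1)$.

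For large $J$, none of the $B_j$ occurs with probability at least $(1-2/\kappa)^J-o(1)$. As $J\to\infty$, $(1-2/\kappa)^J$ tends to $(\beta/c)^{p_\gamma}$.

**Times $n>n_J$.** On $\mathcal E$ we have $W_\pm=\beta(1\pm z)+o(1)$. Certification requires $1+z>h'(1-z)$, for a deterministic $h'=h-o(1)$. In particular $z\ge\frac13$, so $L_{-m}\le e^{-m/6}$.

Let $k'$ and $b'$ count the undrawn ballots for $w_a$ and $\ell_a$ in the tied urn. The requirement reads $b'>h'k'$. If $k'=0$, then $L_{-m}=0$. If $k'=i\ge1$, then the last $i+\lfloor h'i\rfloor+1$ ballots of the urn include at most $i$ for $w_a$.

Put $\lambda=2h'/(h'+1)$. Over those last ballots, form the product with a factor $\lambda$ for each vote for $\ell_a$ and a factor $2-\lambda$ for each vote for $w_a$. By Hoeffding's comparison, its expectation is at most $1$. By Markov's inequality, the event for a given $i$ has probability at most $\rho^i$, where
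$$\rho=\frac1{\lambda^{h'}(2-\lambda)}\le e(h'+1)2^{-h'-1}=e\gamma^{-1}2^{-1/\gamma}+o(1).$$
For large $N$ we have $\rho\le0.68$, and $\sum_{i\ge1}\rho^i\le9\gamma^{-1}2^{-1/\gamma}$.

**Conclusion.** By symmetry, half the $P_0$-probability of stopping by time $n_J$ belongs to certification. Also $L_{-m}\le1$ at every certification, so $\mathcal E^c$ contributes $o(1)$ to (1).

*Theorem 2.* Take $c=1$, then $J$ large, then $N$ large, and apply (1). ∎

*Theorem 3(b).* Here $h-1=2^a$. Take $c$ slightly above $\frac12$. For large $J$ and then large $N$, equation (1) and the bound $1-(\beta/c)^{p_\gamma}\le p_\gamma\ln(c/\beta)$ give
$$R(m)\le\frac{\frac12+\ln(c/\beta)}{h-1}+\gamma^2+9\gamma^{-1}2^{-1/\gamma}.$$
This is at most $(1+\varepsilon)\psi(\beta)\gamma$ when $c$ is close to $\frac12$ and $a$ is large. ∎

*Corollary 2(b).* Take $c=1$, $J=1$, $\beta=1/20$ and $D=y_1-1$, so that $\kappa=(h-1)/19$. Certification by time $n_1$ has $P_0$-probability at most $1/\kappa+o(1)\le40\gamma$.

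On $\mathcal E$, for small $\gamma$, such a certification requires $L_{y_1}\ge\sqrt h$, and hence $3y_1z\ge\frac12\ln h$. If $m\ge60y_1/\ln h$, Lemma 1(2) then gives $L_{-m}\le e^{-5}$. Later certifications contribute $o(1)$, because $m\to\infty$. So $R(m)\le40e^{-5}\gamma+o(1)<\gamma$. ∎

### 7.6 Proof of Theorem 4

Put $\ell=\log_2(1/\gamma)$. In this section, $c$ and $C$ are positive constants depending only on $\nu$ and $\delta$, and $o(1)$ refers to $\gamma\to0$. For each $\gamma$, we fix a horizon $\bar n$ and then take $N$ large. Since $R$ is nonincreasing, it suffices to treat $m/N\to\mu=(1\pm\delta)\mu_\gamma$.

Let $\varphi$ be the probability density on $(0,1)$ proportional to $(1-\theta^2)^{\nu-1}$. For a fixed sample with $d\ge0$, as $N\to\infty$,
$$W_\pm\to\int_0^1(1-\theta^2)^b(1\pm\theta)^d\varphi(\theta)\,d\theta,\qquad L_{-m}\to(1-\mu^2)^b(1-\mu)^d.$$
The limits are positive, and there are finitely many samples of length at most $\bar n$. On those samples we may therefore use the limits, at the cost of a factor arbitrarily close to $1$.

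For $d\ge1$,
$$W_-\le C/d,\qquad W_+/W_-\le Cd\,2^d.\tag{6}$$
The first bound holds because $\varphi$ is bounded on $[0,\frac12]$. For the second, note that $(1+\theta)^d\le2^d$, and that $(1-\theta)^d\ge\frac12$ on $[0,1/(2d)]$. This interval has $\varphi$-mass at least $c/d$. Weighting by the nonincreasing function $(1-\theta^2)^b$ cannot reduce its share.

By (6), certification within the horizon requires $d\ge(1-o(1))\ell$.

**The case $\mu=(1+\delta)\mu_\gamma$.** Hoeffding's comparison and the Chernoff bound give $P_{-m}[d>0\text{ at time }n]\le e^{-\mu^2n/2}$ for $m\ge\mu N$. Choose $\bar n$ so that certification after time $\bar n$ has probability at most $\gamma/2$.

Fix $\eta>0$ with $(1-\eta)(1+\delta)>1$. Restricting the integral for $W_-$ to $[0,\eta\mu]$ shows that, at any certification by time $\bar n$,
$$\frac{L_{-m}}{W_-}\le\frac C\mu\,e^{-(1-\eta)\mu d}\le\ell^{\,1-(1-\eta)(1+\delta)+o(1)}=o(1).$$
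Also $E_0[W_-;\text{certify}]\le E_0[W_+;\text{certify}]/h\le1/h$. By (1), $R(m)\le\gamma/2+o(\gamma)<\gamma$.

**The case $\mu=(1-\delta)\mu_\gamma$.** Let $\bar n=\lceil(1+\delta)\ell\rceil$, and let $P_+=\sum_{y>0}2f(y)P_y$. Fix $\eta\in(0,\frac14)$ so small that
$$\big((2-2\eta)^{1-\eta}\eta^\eta\big)^{1+\delta}>2.$$

Under $P_+$, the relative margin exceeds $1-\eta$ with probability at least $c$. By Markov's inequality, with probability at least $c/2$, at most $\eta\bar n$ of the first $\bar n$ votes are for $\ell_a$. On that event, integrating over $[1-2\eta,1-\eta]$ gives $W_+>h\ge hW_-$ at time $\bar n$, for small $\gamma$. So the audit has stopped by then.

It calls for a hand count by time $\bar n$ with $P_+$-probability at most $1/h$, because $W_+<W_-/h$ at such a stop. Hence, after decreasing $c$,
$$E_0[W_+;\ \text{certify by time }\bar n]\ge c.$$

One step before such a certification, (6) gives $W_+\le hW_-\le Ch/\ell$. The last step multiplies $W_+$ by at most $4$. So $P_0[\text{certify by time }\bar n]\ge c\ell/h$, for a smaller $c$.

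On these samples, $L_{-m}\ge\frac12(1-\mu)^{\bar n}=\ell^{-(1-\delta^2)+o(1)}$. By (1),
$$R(m)\ge\gamma\,\ell^{\,\delta^2-o(1)}>\gamma.\qquad∎$$
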